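# A SHORT PROOF OF THE PAC-BAYES–BERNSTEIN BOUND FOR GROUP RELATIVE POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *On Computation and Generalization of Group Relative Policy Optimization* is a PAC-Bayes–Bernstein bound on the gap between the empirical and population GRPO surrogates. We give a half-page proof based on one tangent-line inequality and one Gaussian integral. The statement needs a correction: a two-action example refutes it as printed, for every constant value of its parameter $\eta$. Under the block conditions on which the original proof relies, we obtain the stated inequality for every $\eta\ge 1/3$, without its Rademacher term. This range contains the original explicit value of $\eta$. For independent rollouts we also prove the inequality without those conditions, with $\eta$ determined by the importance weights. The same argument gives the multi-iteration bound with a larger constant.

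## 1 INTRODUCTION

Group Relative Policy Optimization (GRPO) (Shao et al., 2024) trains a policy on a clipped surrogate in which each rollout is compared with the mean return of its group. The paper named above, cited below as [CG], studies how far this surrogate can be from its expectation. Its Theorem 2 asserts that, for a fixed prior $\Pi$ and with probability at least $1-\delta$, a data-dependent posterior $Q$ satisfies

$$
\mathbb E_{\theta\sim Q}\big|\widehat J(\theta)-\widetilde J(\theta)\big|\le 2\widehat{\mathcal R}_M(\mathcal F_{\rm rel})+\Delta_\eta(N,L),\qquad L=\mathrm{KL}(Q\|\Pi)+\ln\tfrac2\delta, \tag{1}
$$

where

$$
\Delta_\eta(N,L):=\sqrt{\frac{2(1+\eta)\,vL}{N}}+\frac{(1+\eta)BL}{N}.
$$

Its Theorem 8 extends (1) to several outer iterations.

The original argument invokes an exponential Efron–Stein inequality, a self-normalized martingale inequality, a union bound over a grid of temperatures, and chaining. The grid appears because the best temperature depends on $Q$, and hence on the data. We avoid choosing a temperature for $Q$. We write the absolute deviation as $sW+cW^2/2$ and show that $W$ is sub-Gaussian. One change of measure, applied to $W^2$, then gives both terms of $\Delta_\eta$.

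**Notation.** There are $N$ rollouts in $M=N/G$ groups of size $G\ge2$. Returns satisfy $|R(\tau)|\le B:=(1-\gamma)^{-1}$ and have variance $\sigma_R^2$. We take $\sigma_R^2>0$, since otherwise all advantages vanish. The mixing time of the underlying chain enters only through

$$v:=t_{\rm mix}\,\sigma_R^2\,(1-1/G).$$

Throughout, $0<\delta<1$, and functions of the data and the parameter are jointly measurable.

**Our contributions.**

- **A short proof.** Under the block conditions used in [CG], (1) holds for every $\eta\ge1/3$, without the Rademacher term (Theorem 1). The proof uses only Markov's and Jensen's inequalities and the exponential series.
- **A necessary correction.** [CG] treats its block conditions as consequences of mixing and bounded returns. They do not follow from these, and without them (1) is false for every constant $\eta$ (Proposition 1).
- **A version from first principles.** For independent rollouts, we prove (1) directly from the definition of the surrogate, with an explicit posterior-dependent $\eta$ (Theorem 2).
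- **The sequential bound.** The same lemma gives the multi-iteration inequality with a single term $\ln(2/\delta)$ (Theorem 3).

**Road-map.** Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 states the results. Appendix A proves the main theorem, and Appendices B–D prove the other results.

## 2 RELATED WORKS

### 2.1 Theoretical Analysis of GRPO

Clipping does not bound the surrogate when the advantage is negative and the importance ratio is large (Ye et al., 2020; Liu & Chen, 2026). Our counterexample exploits this known feature. Zhou et al. (2026) view the GRPO gradient as a U-statistic and compare it with an oracle gradient. Our proof of Theorem 2 similarly compares the group mean with the true mean.

### 2.2 PAC-Bayes–Bernstein Inequalities

The closest result is the martingale inequality of Seldin et al. (2012, Theorem 8). It allows a posterior-averaged variance, but needs a geometric grid and a case distinction, and pays for the grid in the confidence term. Rodríguez-Gálvez et al. (2024) replace the grid by a partition into events. Casado et al. (2024) avoid union bounds by controlling the tail of a Cramér transform, at the price of a term $\ln N$. Our treatment of data-dependent priors follows Rivasplata et al. (2020) and Haddouche & Guedj (2022).

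### 2.3 Exponential Moments of Squares

For sub-Gaussian losses, applying the change of measure to the squared deviation is a known way to remove the temperature (Hellström & Durisi, 2021; Zitouni et al., 2025). The Gaussian integral behind it is classical (Buldygin & Kozachenko, 2000, Lemma 1.6). Leskelä & Zhukov (2025) note that the resulting constant $3/8$ is sharp.

The substitution $|S|=sW+cW^2/2$ is that of the Bernstein–Orlicz norm of van de Geer & Lederer (2013). They start from the optimized Chernoff bounds for both tails and integrate, which in our notation gives $\mathbb E e^{W^2/6}\le2$. Combined with a change of measure, this is the shortest route to (1) that we know from existing tools, and it gives $\eta\ge2$. The step we add is a direct comparison of the moment generating functions of $W$ and $S$. It removes the tail bounds and their integration, and it gives $\eta\ge1/3$.

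## 3 PRELIMINARIES

### 3.1 The GRPO Objective

Rollouts $\tau_{g,i}$ are drawn from $\pi_{\theta_{\rm old}}$. They have finite length, as the undiscounted sum in the surrogate requires. The advantages are $A_{g,i}=R(\tau_{g,i})-\bar R_g$, where $\bar R_g$ is the mean return of group $g$. With $r_t=\pi_\theta(a_t\mid s_t)/\pi_{\theta_{\rm old}}(a_t\mid s_t)$, put

$$
\phi_\theta(\tau,a)=\sum_t\min\big(r_ta,\ \mathrm{clip}(r_t,1-\varepsilon,1+\varepsilon)\,a\big),\qquad X_g(\theta)=\sum_{i=1}^G\phi_\theta(\tau_{g,i},A_{g,i}).
$$

The empirical surrogate is $\widehat J=N^{-1}\sum_gX_g-\lambda_{\rm KL}\mathrm{KL}(\pi_\theta\|\pi_{\rm ref})$, and $\widetilde J=\mathbb E\widehat J$. The deterministic penalty cancels, so

$$
N(\widehat J-\widetilde J)=S:=\sum_{g=1}^M Z_g,\qquad Z_g:=X_g-\mathbb EX_g .
$$

[CG] does not write out its Rademacher complexity. We use the usual one,

$$\widehat{\mathcal R}_M(\mathcal F_{\rm rel})=\frac1N\,\mathbb E_\xi\sup_\theta\Big|\sum_g\xi_gX_g(\theta)\Big|,$$

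with independent uniform signs $\xi_g$, and assume it is measurable. Only Theorem 3 depends on this convention.

### 3.2 Sub-gamma Variables

For $s,c>0$, call $Y$ *$(s^2,c)$-sub-gamma* if

$$
\mathbb Ee^{\lambda Y}\le e^{s^2\psi_c(\lambda)}\quad\text{for }|\lambda|<1/c,\qquad\psi_c(\lambda):=\frac{\lambda^2}{2(1-c|\lambda|)} .
$$

We recall Bernstein's computation. If $\mathbb EY=0$, $|Y|\le b$ and $|\lambda|<3/b$, then $m!\ge2\cdot3^{m-2}$ gives

$$
\mathbb Ee^{\lambda Y}\le1+\mathbb EY^2\sum_{m\ge2}\frac{|\lambda|^mb^{m-2}}{m!}\le\exp\big(\psi_{b/3}(\lambda)\,\mathbb EY^2\big). \tag{2}
$$

## 4 GENERALIZATION OF GRPO

### 4.1 Block PAC-Bayes Upper Bound

#### 4.1.1 A PAC-Bayes Inequality without a Temperature

**Lemma 1.** Let $S(\theta)$ be a real function of the data and $\theta$, and let $\Pi$ be a distribution for $\theta$ that may depend on the data. Suppose that $S(\theta)$ is $(s^2,c)$-sub-gamma under the joint law of the data and $\theta\sim\Pi$. Then, with probability at least $1-\delta$, simultaneously for all $Q$,

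$$
\mathbb E_{\theta\sim Q}|S(\theta)|\le\sqrt{\tfrac83s^2L}+\tfrac43cL,\qquad L=\mathrm{KL}(Q\|\Pi)+\ln\tfrac2\delta .
$$

For a fixed prior it suffices, by Fubini's theorem, that $S(\theta)$ be $(s^2,c)$-sub-gamma for each $\theta$.

#### 4.1.2 The Main Theorem

**Assumption 1 (Block conditions).** For each $\theta$, the $Z_g(\theta)$ are martingale differences for a filtration $(\mathcal G_g)$, and almost surely

$$|Z_g|\le B,\qquad\sum_g\mathbb E[Z_g^2\mid\mathcal G_{g-1}]\le Nv .$$

The original proof relies on these three properties. The first is stated in Section 4.1.1 of [CG]. The second follows from its claim that replacing a block moves $\widehat J$ by at most $B/N$ (its Appendix A, Step 2). The third is its variance proxy (its Appendix D, Step 3).

**Theorem 1 (Block PAC-Bayes–Bernstein).** Fix a prior $\Pi$. Under Assumption 1, with probability at least $1-\delta$, simultaneously for all $Q$,

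$$
\mathbb E_{\theta\sim Q}\big|\widehat J-\widetilde J\big|\le\sqrt{\frac{8vL}{3N}}+\frac{4BL}{9N}.
$$

In particular, (1) holds for all $\eta\ge1/3$, even with the Rademacher term deleted.

Lemma 1 and Theorem 1 are proved in Appendix A.

[CG] specifies $\eta$ in two ways. Its Appendix G.1 takes $\eta=B/3$, which Theorem 1 covers for every discount factor. Its Appendix D defines $\eta$ implicitly, by equations equivalent to $\eta^2(1+\eta)=2B^2N\,\mathrm{KL}(Q\|\Pi)/(9v)$. That value is covered whenever $\mathrm{KL}(Q\|\Pi)\ge2v/(3B^2N)$. We make no claim for $\eta<1/3$.

#### 4.1.3 Mixing and Bounded Returns Do Not Suffice

**Proposition 1 (Counterexample).** Fix $G\ge2$, $\varepsilon>0$, $\gamma\in[0,1)$ and $\eta\ge0$, and let $N>16(1+\eta)B$ be a multiple of $G$. There is an ergodic MDP with $t_{\rm mix}=1$, returns in $\{-1,0\}$ and independent rollouts for which (1), with $\delta=1/2$ and $Q=\Pi$, fails with probability at least $3/4$.

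The proof is in Appendix B. Since $Q=\Pi$, the two prescriptions of [CG] give $\eta=B/3$ and $\eta=0$, and the example refutes both. The printed theorem therefore needs either an added hypothesis, as in Theorem 1, or a different choice of $\eta$, as in the next result.

#### 4.1.4 A Localized Bound for Independent Rollouts

**Assumption 2 (Independent rollouts).** The rollouts are i.i.d. and $t_{\rm mix}\ge1$. There is a measurable $w:\Theta\to[1,\infty)$ such that, for each $\theta$, almost surely $\sum_t\max(r_t(\theta),1)\le w(\theta)$.

Dependence within a rollout is unrestricted. Such a $w$ always exists for finite state and action sets and a bounded horizon. It need not be bounded over $\Theta$.

**Theorem 2 (Localized bound).** Fix a prior $\Pi$, and let $w_Q$ be the $Q$-essential supremum of $w$. Under Assumption 2, with probability at least $1-\delta$, simultaneously for all $Q$,

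$$
\mathbb E_{\theta\sim Q}\big|\widehat J-\widetilde J\big|\le w_Q\left(\sqrt{\frac{128\,\sigma_R^2L}{3N}}+\frac{32BL}{9N}\right).
$$

In particular, (1) holds with $\eta=43\,w_Q^2$, even with the Rademacher term deleted.

The proof, in Appendix C, uses no claim from [CG]. Some growth of $\eta$ with $w_Q$ is unavoidable: the counterexample has $w_Q=2N$ and forces $1+\eta\ge w_Q/(32B)$.

### 4.2 Sequential Multi-Iteration Generalization

Consider rounds $k=0,\dots,K-1$ with deterministic sample sizes $N_k=GM_k$. Let $\mathcal H_k$ be the history before round $k$. It determines the behaviour policy and the previous posterior $Q_{k-1}$, with $Q_{-1}$ fixed. Put $\widetilde J_k=\mathbb E[\widehat J_k\mid\mathcal H_k]$ and

$$N=\sum_kN_k,\qquad L=\sum_k\mathrm{KL}(Q_k\|Q_{k-1})+\ln\tfrac2\delta .$$

**Theorem 3 (Sequential PAC-Bayes–Bernstein).** Suppose that one of the following holds.

1. Given $\mathcal H_k$, the groups of each round $k$ are independent, and each $X_g(\theta)$ lies in an interval of length $B$ and has variance at most $Gv$. Also $\eta\ge11$.
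2. Given $\mathcal H_k$, each round $k$ satisfies Assumption 2, with a common constant $w$ and return variance at most $\sigma_R^2$. Also $\eta\ge384w^2$.

Then, with probability at least $1-\delta$,

$$
\frac1N\sum_kN_k\,\mathbb E_{\theta\sim Q_k}\big|\widehat J_k-\widetilde J_k\big|\le\frac2N\sum_kN_k\widehat{\mathcal R}_{M_k}(\mathcal F_{\rm rel})+\Delta_\eta(N,L). \tag{3}
$$

In case 1, $\eta\ge1/3$ suffices if each $\widehat{\mathcal R}_{M_k}$ is replaced by $\mathbb E[\widehat{\mathcal R}_{M_k}\mid\mathcal H_k]$.

Inequality (3) is that of Theorem 8 in [CG], and the proof is in Appendix D. The original proof splits $\delta$ among the rounds, which gives $K\ln(2K/\delta)$ in place of the stated $\ln(2/\delta)$. We apply Lemma 1 once, on $\Theta^K$. With the empirical complexity, case 1 covers the value $\eta=B/3$ only when $\gamma\ge32/33$.

## 5 CONCLUSION

Under the block conditions of its original proof, the PAC-Bayes–Bernstein bound for GRPO follows from the single estimate $\mathbb Ee^{3W^2/8}\le2$ and needs no capacity term. Mixing and bounded returns do not imply those conditions, because clipping leaves the importance weights unbounded. For independent rollouts, the bound holds once $\eta$ accounts for these weights.

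## REFERENCES

[CG] Anonymous. On computation and generalization of group relative policy optimization. Manuscript under double-blind review.

V. V. Buldygin and Yu. V. Kozachenko. *Metric Characterization of Random Variables and Random Processes*. American Mathematical Society, 2000.

I. Casado, L. A. Ortega, A. Pérez, and A. R. Masegosa. PAC-Bayes-Chernoff bounds for unbounded losses. *NeurIPS*, 2024. arXiv:2401.01148.

M. Haddouche and B. Guedj. Online PAC-Bayes learning. *NeurIPS*, 2022.

F. Hellström and G. Durisi. Corrections to "Generalization bounds via information density and conditional information density". *IEEE Journal on Selected Areas in Information Theory*, 2021.

L. Leskelä and M. Zhukov. Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter. arXiv:2507.05928, 2025.

C. Liu and X. Chen. All-quadrant bounded clipping GRPO: Closing the unbounded blind spot for stable and generalizable training. arXiv:2601.03895, 2026.

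O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020. arXiv:2006.13057.

B. Rodríguez-Gálvez, R. Thobaben, and M. Skoglund. More PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors, to anytime validity. *Journal of Machine Learning Research*, 25, 2024.

Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, and P. Auer. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 2012. arXiv:1110.6886.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

S. van de Geer and J. Lederer. The Bernstein–Orlicz norm and deviation inequalities. *Probability Theory and Related Fields*, 2013. arXiv:1111.2450.

D. Ye et al. Mastering complex control in MOBA games with deep reinforcement learning. *AAAI*, 2020.

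H. Zhou, K. Ye, E. Xu, J. Zhu, Y. Yang, S. Gong, and C. Shi. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

A. Zitouni, M. Hennequin, J. Agoun, R. Horache, N. Kabachi, and O. Rivasplata. PAC-Bayesian reinforcement learning trains generalizable policies. arXiv:2510.10544, 2025.

# APPENDIX

## A Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Define $W=W(\theta)\ge0$ by

$$|S|=sW+\tfrac c2W^2 .$$

Below, $\mathbb E$ refers to the joint law of the data and $\theta\sim\Pi$.

**Step 1 – $W$ is sub-Gaussian.** For $z\ge0$ let $\lambda=z/(s+cz)$. Then $\lambda<1/c$ and $s^2\psi_c(\lambda)=s\lambda z/2$. The tangent-line inequality $W^2\ge2zW-z^2$ gives $|S|\ge(s+cz)W-cz^2/2$, so

$$zW\le\lambda|S|+c\lambda z^2/2 .$$

Since $\cosh(x+y)\le e^y\cosh x$ for $x,y\ge0$,

$$
\mathbb E\cosh(zW)\le e^{c\lambda z^2/2}\,\mathbb E\cosh(\lambda S)\le e^{\lambda z(cz+s)/2}=e^{z^2/2}.
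$$

Both ends are even in $z$, so the bound holds for all real $z$. Averaging it over $z\sim\mathcal N(0,3/4)$ gives

$$
\mathbb Ee^{3W^2/8}\le(1-3/4)^{-1/2}=2 .
$$

**Step 2 – pass to the posterior.** By Markov's inequality, $\mathbb E_{\theta\sim\Pi}e^{3W^2/8}\le2/\delta$ with probability at least $1-\delta$. On this event take any $Q$ with $\mathrm{KL}(Q\|\Pi)<\infty$; for other $Q$ there is nothing to prove. Jensen's inequality gives the Donsker–Varadhan bound

$$
\tfrac38\,\mathbb E_QW^2-\mathrm{KL}(Q\|\Pi)=\mathbb E_Q\ln\frac{e^{3W^2/8}}{dQ/d\Pi}\le\ln\mathbb E_\Pi e^{3W^2/8}\le\ln\tfrac2\delta .
$$

Thus $\mathbb E_QW^2\le8L/3$, and

$$
\mathbb E_Q|S|\le s\sqrt{\mathbb E_QW^2}+\tfrac c2\,\mathbb E_QW^2\le\sqrt{\tfrac83s^2L}+\tfrac43cL .\qquad\square
$$

*Proof of Theorem 1.* Fix $\theta$ and $|\lambda|<3/B$. By (2), each factor $\exp\big(\lambda Z_g-\psi_{B/3}(\lambda)\,\mathbb E[Z_g^2\mid\mathcal G_{g-1}]\big)$ has conditional mean at most $1$ given $\mathcal G_{g-1}$. Their product therefore has mean at most $1$. The conditional variances sum to at most $Nv$, so $S(\theta)$ is $(Nv,B/3)$-sub-gamma. Apply Lemma 1 and divide by $N$. $\square$

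## B Proof of Proposition 1

Take one state, two actions with rewards $0$ and $-1$, and rollouts of length one. The chain is ergodic, and $t_{\rm mix}=1$ is admissible. The behaviour policy picks the bad action with probability $p=1/(4N)$, and $\pi_\theta$ picks it with probability $1/2$. Let $Q=\Pi$ be the point mass at $\theta$.

**Step 1 – the population value.** Suppose a group contains $j$ bad actions. Its good rollouts have advantage $j/G$ and ratio $1/(2(1-p))\le1$. Its bad rollouts have advantage $-(G-j)/G$ and ratio $1/(2p)\ge1$. In both cases the unclipped term attains the minimum, so

$$
X_g(\theta)=\frac{j(G-j)}{G}\left(\frac1{2(1-p)}-\frac1{2p}\right).
$$

Since $\mathbb E[j(G-j)]=G(G-1)p(1-p)$ and $p\le1/8$,

$$\frac{\mathbb EX_g(\theta)}{G}=-\Big(1-\frac1G\Big)\Big(\frac12-p\Big)\le-\frac3{16}.$$

**Step 2 – a typical sample.** With probability at least $1-Np=3/4$, no bad action is drawn. Then every advantage is zero, so every $X_g$ vanishes on all of $\Theta$. Hence $\widehat{\mathcal R}_M=0$, and the left side of (1) is at least $3/16$. Since $v\le p$ and $L=\ln4$, the right side is at most

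$$
\frac{\sqrt{(1+\eta)\ln2}+(1+\eta)B\ln4}{N}\le\frac{3(1+\eta)B}{N}<\frac3{16}.\qquad\square
$$

## C Proof of Theorem 2

**Lemma 2 (One group).** Under Assumption 2, fix $\theta$ and write $w=w(\theta)$. For every $1$-Lipschitz $f:\mathbb R\to\mathbb R$, the variable $f(X_g)-\mathbb Ef(X_g)$ is $(16Gw^2\sigma_R^2,\ 8wB/3)$-sub-gamma.

*Proof.* The clipped ratio lies between $r_t$ and $1$. Hence $\phi_\theta(\tau,\cdot)$ is nondecreasing, is $w$-Lipschitz, and vanishes at $0$. Drop the index $g$, and set $\mu=\mathbb ER$, $m=\mathbb E\phi_\theta(\tau,R-\mu)$ and

$$
U=\sum_{i=1}^G\big(\phi_\theta(\tau_i,R_i-\mu)-m\big),\qquad V=w\sum_{i=1}^G(R_i-\mu).
$$

Replacing $\bar R$ by $\mu$ changes $X$ by at most $Gw|\bar R-\mu|=|V|$. Therefore $|X-Gm|\le|U|+|V|$.

Both $\phi_\theta(\tau,R-\mu)$ and $w(R-\mu)$ have second moment at most $w^2\sigma_R^2$. Both lie in $[-w(B+\mu),\,w(B-\mu)]$, an interval of length $2wB$. By (2) and the independence of the rollouts, $U$ and $V$ are each $(Gw^2\sigma_R^2,\ 2wB/3)$-sub-gamma.

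Let primes denote an independent copy of the group, and let $|\lambda|<3/(8wB)$. Then

$$
\begin{aligned}
\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}
&\le\mathbb E\cosh\big(\lambda(f(X)-f(X'))\big)&&\text{(Jensen, symmetry)}\\
&\le\mathbb E\cosh\big(\lambda(|U|+|V|+|U'|+|V'|)\big)&&\text{($f$ is 1-Lipschitz)}\\
&\le\tfrac12\mathbb E\cosh(4\lambda U)+\tfrac12\mathbb E\cosh(4\lambda V)&&\text{(convexity)}\\
&\le\exp\big(16Gw^2\sigma_R^2\,\psi_{8wB/3}(\lambda)\big).&&\square
\end{aligned}
$$

*Proof of Theorem 2.* Take $f(x)=x$ in Lemma 2. The groups are independent, so $S(\theta)/w(\theta)$ is $(16N\sigma_R^2,\ 8B/3)$-sub-gamma for every $\theta$. Apply Lemma 1 to $S/w$, use $\mathbb E_Q|S|\le w_Q\,\mathbb E_Q|S/w|$, and divide by $N$. The last claim follows from $2v\ge\sigma_R^2$, $w_Q\ge1$ and $128/3<43$. $\square$

## D Proof of Theorem 3

Put $(u,c)=(v,\ B/3)$ in case 1 and $(u,c)=(16w^2\sigma_R^2,\ 8wB/3)$ in case 2.

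**Step 1 – one round.** Fix $k$ and $\theta$, and work conditionally on $\mathcal H_k$. For every $1$-Lipschitz $f$, the variable $f(X_g)-\mathbb Ef(X_g)$ is $(Gu,c)$-sub-gamma. In case 2 this is Lemma 2. In case 1 it follows from (2), because the variable is bounded by $B$ and

$$\operatorname{Var}f(X_g)=\tfrac12\mathbb E\big(f(X_g)-f(X_g')\big)^2\le\operatorname{Var}X_g .$$

Let $S_k=N_k(\widehat J_k-\widetilde J_k)$, $\rho=\mathbb E_\xi|\sum_g\xi_gX_g|$ and $F=|S_k|-2\rho$. Standard symmetrization with independent copies gives

$$
\mathbb E|S_k|\le\mathbb E\Big|\sum_g(X_g-X_g')\Big|=\mathbb E\Big|\sum_g\xi_g(X_g-X_g')\Big|\le2\,\mathbb E\rho .
$$

So $\mathbb EF\le0$. Since also $\rho\le N_k\widehat{\mathcal R}_{M_k}$, the variable $Y_k(\theta):=F-\mathbb EF$ satisfies

$$
|S_k(\theta)|\le2N_k\widehat{\mathcal R}_{M_k}+Y_k(\theta). \tag{4}
$$

The function $F$ is $3$-Lipschitz in each of the independent variables $X_g$. Given $X_1,\dots,X_{g-1}$, the $g$-th increment of its Doob martingale therefore equals $3(f(X_g)-\mathbb Ef(X_g))$ for some $1$-Lipschitz $f$. Successive conditioning shows that $Y_k(\theta)$ is $(9N_ku,\ 3c)$-sub-gamma given $\mathcal H_k$.

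**Step 2 – all rounds at once.** On $\Theta^K$ take

$$\Pi=\bigotimes_kQ_{k-1},\qquad Q=\bigotimes_kQ_k,\qquad Y(\vartheta)=\sum_kY_k(\vartheta_k).$$

For $|\lambda|<1/(3c)$,

$$
\mathbb E\,\mathbb E_{\vartheta\sim\Pi}\,e^{\lambda Y(\vartheta)}=\mathbb E\prod_k\int e^{\lambda Y_k(\theta)}\,Q_{k-1}(d\theta)\le e^{9Nu\,\psi_{3c}(\lambda)} .
$$

Indeed, the $k$-th factor is $\mathcal H_{k+1}$-measurable. Because $Q_{k-1}$ is $\mathcal H_k$-measurable, Step 1 bounds its conditional mean given $\mathcal H_k$ by $e^{9N_ku\,\psi_{3c}(\lambda)}$.

Since $\mathrm{KL}(Q\|\Pi)=\sum_k\mathrm{KL}(Q_k\|Q_{k-1})$, Lemma 1 gives, with probability at least $1-\delta$,

$$
\frac1N\sum_k\mathbb E_{Q_k}Y_k\le\frac1N\,\mathbb E_Q|Y|\le\sqrt{\frac{24uL}{N}}+\frac{4cL}{N}\le\Delta_\eta(N,L).
$$

The last inequality uses $\eta\ge11$ in case 1, and $\eta\ge384w^2$ with $2v\ge\sigma_R^2$ in case 2. Together with (4), this proves (3).

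For the final claim take $Y_k=|S_k|-\mathbb E[|S_k|\mid\mathcal H_k]$ instead. Symmetrization gives (4) with the expected complexity. This $Y_k$ is $1$-Lipschitz in each $X_g$, so in case 1 it is $(N_kv,\ B/3)$-sub-gamma. Step 2 then yields $\sqrt{8vL/(3N)}+4BL/(9N)\le\Delta_{1/3}(N,L)$. $\square$
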